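# Distributed Linearly Separable Computation under Cyclic Assignment for Arbitrary Demand Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A master wants $K_c$ linear combinations of $K$ messages from the answers of any $N_r$ of $N$ workers, with the data assigned cyclically. Huang, Wan, Sun, Ji, Qiu and Caire determined the communication cost within a factor of 2 for a random demand matrix over a large field, for $N\le 60$. This paper treats every demand matrix $\mathbf F$, every finite field and every $N$, with answers of equal length.

We give a linear program, solvable in polynomial time, whose value $\tau(\mathbf F)$ places the optimal cost of all schemes, linear or not, between $N_r\tau(\mathbf F)$ and $(N_r-1)\tau(\mathbf F)+K_c$. The lower bound is exact for every $\mathbf F$ if there is at most one straggler or the stragglers are consecutive. For arbitrary stragglers it is exact under a rank condition on consecutive columns, and also for generic demands. The remaining gap cannot be closed algorithmically: with two stragglers, it is undecidable whether the optimal cost, minimized over finite fields, equals a given integer.

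## I. Introduction

In distributed linearly separable computation [2], each dataset $D_k$ produces a message $W_k$, and the master wants $\mathbf F[W_1;\ldots;W_K]$ for a $K_c\times K$ matrix $\mathbf F$. Each worker holds $\frac KN(N-N_r+m)$ datasets and returns one coded answer. The question is how much the master must download when $N-N_r$ workers may fail to answer.

Earlier work on the cyclic assignment falls into three groups.

- **One combination.** The case $K_c=1$ is gradient coding [4], [5], with cost $N_r/m$.
- **Random demands.** Wan, Sun, Ji and Caire solved $m=1$ [2] and proved a converse for all $m$ [3]. Huang et al. [1] designed an interference alignment scheme that meets this converse when $K=N$ and is within a factor of 2 otherwise. They proved decodability in special cases, checked it numerically for $N\le60$, and conjectured it in general.
- **Prescribed demands.** Repeating a gradient code costs $N_rK_c/m$ for any $\mathbf F$. Mathew and Krishnan [6] obtain this cost from nested cyclic codes when $K_c$ divides $m$. Xu and Ge [7] study a fixed demand without stragglers. They express the linear capacity as an optimization over all block lengths and row spaces, and evaluate it for MDS demands in some cyclic regimes. Guang, Sun and Zhang [8] treat three sources.

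A special demand can cost more than a random one, as already noticed in [2]. Results for random demands therefore give no guarantee for a given sparse, periodic or binary matrix.

### A. Main Contributions

All results concern answers of equal length, which loses nothing in the model of [1].

1. We prove an achievable bound and an information-theoretic converse for every demand matrix (Theorems 2 and 3). They differ by less than $K_c$, and they coincide in the cases listed in Theorem 2. As a special case, the costs of [1] are achievable for all $N$.
2. For $K=N=N_r\ge2^{K_c}$ and $m=2$, the worst demand costs exactly $N(1-2^{-K_c})$, while a generic demand costs $N\bigl(1-\frac1{K_c+1}\bigr)$ (Theorem 4).
3. With two arbitrary stragglers, testing the exact value of the cost, minimized over finite fields, is undecidable (Theorem 5).

The scheme moves a basis of the demanded combinations around the circle of workers. The length of an answer is the number of basis vectors replaced in one step.

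### B. Paper Organization

Section II gives the model and Section III the results. Section IV constructs the scheme, and Section V concludes. The other proofs are in the appendices.

### C. Notation Convention

We write $[i:j]=\{i,\ldots,j\}$, $[n]=[1:n]$ and $x^+=\max\{x,0\}$. Worker indices are taken modulo $N$. The annihilator of a subspace $U$ is $U^\perp$. For weights $x_\beta$, we write $x(\mathcal S)=\sum_{\beta\in\mathcal S}x_\beta$. Entropies are in base $q$.

## II. System Model

The messages $W_1,\ldots,W_K$ are independent and uniform on $\mathbb F_q^L$. The demand $\mathbf F$ has rank $K_c\ge1$ and columns $\mathbf f_k\in V=\mathbb F_q^{K_c}$. Let $a=K/N$ be an integer, let $m\in[N_r]$, and put $s=N-N_r$.

*Data assignment phase.* Block $i$ consists of the $a$ datasets with index congruent to $i$ modulo $N$. The cyclic assignment gives it to the $s+m$ workers $i-s-m+1,\ldots,i$.

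*Computing phase.* Worker $n$ sends $X_n\in\mathbb F_q^T$, an arbitrary function of $\mathbf F$ and of the messages it holds.

*Decoding phase.* For every set $\mathcal A$ of $N_r$ workers, the master estimates $\mathbf{FW}$ from $X_{\mathcal A}$. In the variant with *consecutive stragglers*, this is required only for the sets $\mathcal A_n=[n:n+N_r-1]$.

*Objective.* The cost is $R=N_rT/L$. Let $R^\star(\mathbf F)$ be the infimum of the limiting costs of sequences of schemes whose worst-case error probability tends to zero. The length $L$ is unrestricted.

The model of [1] allows unequal lengths $T_n$, but fixes them before the uniformly random $\mathbf F$ is drawn. Time sharing among the $N$ rotations of a scheme makes them equal at no extra cost. The same applies to the worst case over any class of demands closed under rotation.

The result to be improved is the following.

**Theorem 1 ([1]).** *Let $\mathbf F$ be uniformly random, $q\to\infty$, $N\le60$ and $u=\lceil K_c/a\rceil$. The following cost is achievable:*
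$$
R=\begin{cases}N_rK_c/m,&K_c\le a,\\ N_r\,au/(m+u-1),&a<K_c\le a(N_r-m+1),\\ K_c,&K_c>a(N_r-m+1).\end{cases}
$$

## III. Main Results

### A. Bounds for Every Demand

An *arc* is an integer interval $\beta=[i:j]$ of length between $1$ and $N_r$, taken up to shifts by multiples of $N$. It starts at worker $i$ and ends at worker $j$. It lies *inside* an interval if one of its shifts is a subinterval. An arc of length $\ell$ misses $(N_r-m+1-\ell)^+$ consecutive blocks. Define
$$
U_\beta=\operatorname{span}\{\mathbf f_k:\text{no worker of }\beta\text{ holds }D_k\},\qquad Y_\beta=U_\beta^\perp\subseteq V^* .
$$
Thus $Y_\beta$ consists of the demanded combinations that the workers of $\beta$ could compute together. It grows with $\beta$.

Let $\tau(\mathbf F)$ be the least $t$ for which there are weights $x_\beta\ge0$ on the arcs with
$$
\sum_{\beta\text{ starts at }n}x_\beta\le t\quad\text{for all }n,\tag{1}
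$$
$$
\sum_{\beta\text{ inside }\mathcal A_n,\ Z\not\subseteq U_\beta}x_\beta\ge\dim Z\quad\text{for all }n\text{ and all subspaces }Z\subseteq V.\tag{2}
$$

Condition (2) is equivalent to requiring, for every $n$ and every family $\mathcal S$ of arcs inside $\mathcal A_n$,
$$
\dim\sum_{\beta\in\mathcal S}Y_\beta+\sum_{\beta\text{ inside }\mathcal A_n,\ \beta\notin\mathcal S}x_\beta\ \ge\ K_c.\tag{3}
$$
For one direction take $Z=\bigcap_{\beta\in\mathcal S}U_\beta$. For the other let $\mathcal S$ consist of the arcs inside $\mathcal A_n$ with $Z\subseteq U_\beta$.

The left side of (3) is submodular in $\mathcal S$, and there are $NN_r$ weights. Hence $\tau(\mathbf F)$ is rational and computable in polynomial time [10]. Taking $Z=V$ gives $\tau(\mathbf F)\ge K_c/N_r$. Putting weight $K_c$ on each $\mathcal A_n$ gives $\tau(\mathbf F)\le K_c$.

We call $\mathbf F$ *generic* if all intersections of spans of its columns have the same dimensions as for a matrix of indeterminates. These are finitely many rank conditions, so by the Schwartz–Zippel lemma a uniform $\mathbf F$ is generic with probability tending to 1 as $q\to\infty$.

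**Theorem 2 (Achievability).** *For all parameters, every $q$ and every $\mathbf F$, a zero-error linear scheme achieves the cost $(N_r-1)\tau(\mathbf F)+K_c$. Such a scheme achieves $N_r\tau(\mathbf F)$ in each of the following cases:*

- *(a) $N_r\ge N-1$, or the stragglers are consecutive;*
- *(b) $m\le\lceil N_r/2\rceil$, and the columns of every $\lceil N_r/2\rceil-m+1$ cyclically consecutive blocks have rank $K_c$;*
- *(c) $\mathbf F$ is generic.*

**Theorem 3 (Converse).** *For all parameters, every $q$ and every $\mathbf F$, we have $R^\star(\mathbf F)\ge N_r\tau(\mathbf F)$, even with consecutive stragglers.*

Theorem 2 is proved in Section IV and Theorem 3 in Appendix A. Together they give the following.

**Corollary 1.** *For every $\mathbf F$,*
$$
N_r\tau(\mathbf F)\le R^\star(\mathbf F)\le(N_r-1)\tau(\mathbf F)+K_c .
$$
*In cases (a)–(c), $R^\star(\mathbf F)=N_r\tau(\mathbf F)$ and linear schemes are optimal.*

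For generic $\mathbf F$, Appendix B evaluates the program:
$$
\tau(\mathbf F)=\max\Bigl\{\frac{K_c}{N_r},\ \max_{j\in[N_r-m]}\frac{\min\{aj,K_c\}}{m+j-1}\Bigr\}.\tag{4}
$$
Since $j/(m+j-1)$ is nondecreasing, $N_r$ times (4) is at most the cost in Theorem 1. So Theorem 1 holds for all $N$, by a different scheme. The converse is uniform in $q$, so $N_r$ times (4) is also the exact cost for random demands.

**Remark 1.** The upper bound in Corollary 1 can be attained. Take $(K,N,N_r,K_c,m)=(4,4,2,2,1)$ and the demand $(W_1+W_3,\,W_2+W_4)$. Weight 1 on each single worker gives $\tau=1$. Let $X$ be the answer of the worker missing $D_1$. The other two holders of $D_3$ may straggle, and $X$ does not involve $W_1$, so $(X,W_2,W_4)$ determines $W_3$. Hence $X$, any second answer and $W_2$ determine all four messages. This gives $R^\star=3$.

**Remark 2.** When $N_r=N$, the proofs also cover unequal lengths. The closure of the set of achievable vectors $(T_n/L)_n$ is described by (1)–(2), with $T_n/L$ in place of $t$ in the $n$th constraint of (1).

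### B. The Worst Demand and the Remaining Gap

**Theorem 4.** *Let $K=N=N_r\ge2^{K_c}$ and $m=2$. Over every finite field,*
$$\max_{\mathbf F}R^\star(\mathbf F)=N(1-2^{-K_c}).$$

Here a generic demand saves a fraction $1/(K_c+1)$ of the uncoded cost $N$. The worst demand saves only an exponentially small fraction. The proof is in Appendix C.

**Theorem 5.** *Let $N_r=N-2$ and $m=1$, with arbitrary stragglers. No algorithm, given $N$ and a matrix $\mathbf F$ with entries in $\{0,\pm1\}$ and full row rank over every field, decides whether $\inf_qR^\star(\mathbf F)=(N-2)K/N$.*

Appendix D derives this from results of Kühne and Yashfe on matroids [15], [16].

## IV. Proof of Theorem 2: A Computing Scheme from Moving Bases

**Example 1** ($(K,N,N_r,K_c,m)=(6,6,6,2,2)$). These are the parameters of the example in [1], where a generic demand costs 4. Consider instead
$$
\mathbf F=\begin{bmatrix}1&0&1&0&1&0\\0&1&0&1&0&1\end{bmatrix}.
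$$
An arc of length 4 misses one column, and an arc of length 5 misses none. Give them weights $1/2$ and $1/4$ respectively. Each $\mathcal A_n$ contains three arcs of the first kind and two of the second, of total weight 2. A line $Z$ lies in $U_\beta$ for at most two of the three. So (1)–(2) hold with $t=3/4$.

With $L=4$, the weights describe eight vectors inside each $\mathcal A_n$, which can be chosen to form a basis of the eight demanded symbols. Three of them are replaced in passing to $\mathcal A_{n+1}$. The scheme below then sends three symbols per worker, at cost $9/2$. Appendix C shows that this is optimal. $\square$

We use Rado's theorem [9] in the following form; it is also a tool in [7].

**Lemma 1 (Rado).** *For subspaces $Y_1,\ldots,Y_r$, the largest rank of a list $y_1\in Y_1,\ldots,y_r\in Y_r$ is*
$$\min_{\mathcal S\subseteq[r]}\Bigl(\dim\sum_{i\in\mathcal S}Y_i+r-|\mathcal S|\Bigr).$$

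We work over a large extension $\mathbb E$ of $\mathbb F_q$. Grouping symbols turns a scheme over $\mathbb E$ into one over $\mathbb F_q$ with the same demand and cost. Over a large enough $\mathbb E$, finitely many lower bounds on ranks that can be met separately can be met together, because each is the nonvanishing of a polynomial.

### A. From the Linear Program to Moving Bases

Call a weighting *independent* if $x(\mathcal S)\le\dim\sum_{\beta\in\mathcal S}Y_\beta$ for every family $\mathcal S$. Independence is preserved by convex combinations, by deleting weight, and by moving weight from an arc to an arc containing it.

A *basis weighting of load $t$* satisfies (1), and its restriction to the arcs inside each $\mathcal A_n$ is independent with total weight $K_c$. When $s\ge1$, it is *robust* if its restriction to the arcs contained in $\mathcal A$ is independent for every set $\mathcal A$ of $N_r$ workers.

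**Lemma 2.** *There is a rational basis weighting of load $\tau(\mathbf F)$.*

*Proof.* We use the lazy conversion of spanning sets into bases of Gupta, Talwar and Wieder [11].

Take an optimal rational $x$, and $L$ such that $Lx$ is integral. Put $Lx_\beta$ tokens on each arc $\beta$, each carrying a vector of $Y_\beta\otimes\mathbb E^L$. By (3) and Lemma 1, we can make the tokens inside each $\mathcal A_n$ span $V^*\otimes\mathbb E^L$. Repeat the tokens along the integers with period $N$.

Choose a basis among the tokens inside $\mathcal A_0$. To pass from time $n$ to time $n+1$, discard the basis tokens starting at $n$ and complete the rest to a basis with tokens inside $\mathcal A_{n+1}$. Use a rule that commutes with shifts by $N$. Up to such shifts there are finitely many states, so the process eventually has a period $cN$. Extend its periodic part to all times.

A used token belongs to the basis from some time $e$ up to the time $i$ at which its arc starts. Enlarge its arc to $[i:e+N_r-1]$. The new arc is a subinterval of $\mathcal A_n$ exactly when $e\le n\le i$.

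Let $x'_\beta$ be the number of used tokens per period with new arc $\beta$, divided by $cL$. Starting points have not changed, so (1) holds. The restriction of $x'$ to $\mathcal A_n$ is an average of $c$ normalized counts of bases. It is therefore independent, with total weight $K_c$. $\square$

### B. Arbitrary Straggler Sets

Suppose $n<i\le j<n+N_r$. *Cutting* some weight of $[i:j]$ at $n$ means removing it and adding the same amount to each of
$$[n:j]\quad\text{and}\quad[i:n+N_r].$$
Each $\mathcal A_{n'}$ that contains the old arc contains exactly one new arc, and the others contain neither. No set of $N_r<N$ workers contains both. So cutting preserves basis weightings and robustness, except that it raises the weight starting at $n$ by the amount cut.

**Lemma 3.** *For $s\ge1$ there is a rational robust basis weighting of load $\tau+(K_c-\tau)/N_r$, where $\tau=\tau(\mathbf F)$.*

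*Proof.* Start with the weighting $x$ of Lemma 2. An arc of length $\ell$ can be cut at $N_r-\ell$ positions. Cut a separate fraction $1/N_r$ of its weight at each position, leaving a fraction $\ell/N_r$ uncut.

If weight $t_n\le\tau$ started at $n$, the arcs that can be cut at $n$ had total weight $K_c-t_n$. The new weight starting at $n$ is $t_n+(K_c-t_n)/N_r$, which is within the stated load.

Now split $\mathcal A$ into maximal runs $C$ of consecutive workers. New arcs inside $C=[c:d]$ come only from old arcs $[i:j]$ inside $C$. Of the pieces of such an arc, $i-c$ left pieces and $d-j$ right pieces lie inside $C$. Including the uncut part, the fraction of its weight inside $C$ is
$$
\frac{(j-i+1)+(i-c)+(d-j)}{N_r}=\frac{|C|}{N_r}.
$$
So the new weighting inside $\mathcal A$ is obtained from $\sum_C\frac{|C|}{N_r}\,x|_C$ by moving weight to larger arcs. Each $x|_C$ is independent, since $C$ lies in some $\mathcal A_n$. The coefficients sum to 1, so the result is independent. $\square$

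### C. The Scheme

**Lemma 4.** *A rational basis weighting of rational load $t\le K_c$ gives a zero-error linear scheme of cost $N_rt$ for consecutive stragglers. If the weighting is robust, the scheme can be chosen to tolerate any $s$ stragglers.*

*Proof.* By cutting, make the weight starting at every worker exactly $t$. Choose $L$ such that $Lx$ is integral, and put $T=tL$ and $V_L=V\otimes\mathbb E^L$.

Put $Lx_\beta$ tokens on each arc $\beta$, and give each such token $\omega$ a functional $\theta_\omega\in Y_\beta\otimes\mathbb E^L$ on $V_L$. By Lemma 1, we can make the functionals inside each $\mathcal A_n$ a basis. In the robust case we also make those inside each $\mathcal A$ independent.

Exactly $T$ tokens start at each worker. Comparing $\mathcal A_n$ with $\mathcal A_{n+1}$ shows that exactly $T$ end at each worker. This structure resembles the characteristic matrices of tail-biting trellises [14].

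Let $\Theta^n$ be the set of tokens inside $[n:n+N-1]$, and let $\Theta_n$ be the set of tokens whose arcs avoid worker $n$. The set $\Theta^n$ consists of the tokens inside $\mathcal A_n$ and those ending at one of the other $s$ workers. Hence
$$
|\Theta^n|=K_cL+sT,\qquad|\Theta^n\setminus\Theta_n|=T,\qquad\Theta_n\subseteq\Theta^n\cap\Theta^{n+1}.
$$

Extend each $\theta_\omega$ to a functional $\psi_\omega=(\theta_\omega,\kappa_\omega)$ on $V_L\oplus\mathbb E^{sT}$, and set
$$
B_n=\{b\in V_L\oplus\mathbb E^{sT}:\psi_\omega(b)=0\text{ for all }\omega\in\Theta_n\}.
$$
We will choose the $\kappa_\omega$ to satisfy two conditions.

- **(c1)** For every $n$, the functionals $\psi(\Theta^n)$ form a basis. In particular $\dim B_n=T$.
- **(c2)** For every allowed straggler set $S$, the space $\sum_{n\in S}B_n$ contains no vector $(z,0)$ with $z\ne0$.

*Computing phase.* Let $[i:j]$ be the holders of $D_k$. Then
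$$
\bigcap_{n=i}^j\operatorname{span}\psi(\Theta_n)=\operatorname{span}\psi\Bigl(\bigcap_{n=i}^j\Theta_n\Bigr).
$$
This follows by induction on the right endpoint: both $\bigcap_{n=i}^{j-1}\Theta_n$ and $\Theta_j$ are subsets of $\Theta^j$, which indexes a basis.

Taking annihilators, $\sum_{n=i}^jB_n$ is the common kernel of the tokens avoiding $[i:j]$. The arc $\beta$ of such a token has $\mathbf f_k\in U_\beta$, so the token vanishes on $(\mathbf f_k\otimes W_k,0)$. Hence there are linear maps $b_{k,n}:\mathbb E^L\to B_n$ with
$$
(\mathbf f_k\otimes W_k,0)=\sum_{n=i}^jb_{k,n}(W_k).
$$
Worker $n$ sends $X_n=\sum_kb_{k,n}(W_k)\in B_n$, summing over the datasets it holds. This takes $T$ symbols.

*Decoding phase.* All $N$ answers sum to $(\mathbf{FW},0)$. The received answers therefore give this vector modulo $\sum_{n\in S}B_n$. By (c2), this determines $\mathbf{FW}$.

*Selection of $\kappa$.* For one $n$, condition (c1) holds if $\kappa_\omega=0$ on the tokens inside $\mathcal A_n$ and the other $sT$ tokens of $\Theta^n$ receive the coordinate functionals. So (c1) can be met for all $n$ together.

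For consecutive stragglers, (c2) is automatic. A vector $(z,0)\in\sum_{n\in S}B_n$ is annihilated by all tokens inside the complement of $S$, and their $\theta_\omega$ form a basis.

Now assume robustness and fix any $S$ with $|S|=s\ge1$. We adapt the argument linking zero patterns to generic intersections in [12], [13]. View $\kappa$ as the linear map $c\mapsto\sum_\omega c_\omega\kappa_\omega$ on coefficient vectors, and define
$$
\mathcal R_n=\Bigl\{c\text{ supported on }\Theta_n:\ \sum_\omega c_\omega\theta_\omega=0\Bigr\}.
$$
Since $\Theta_n$ includes the tokens inside $\mathcal A_{n+1}$, we have $\dim\mathcal R_n=(s-1)T$. For nonempty $S'\subseteq S$,
$$
\dim\bigcap_{n\in S'}\mathcal R_n\le(s-|S'|)T.\tag{5}
$$
To see this, enlarge $S'$ to $s$ workers, each time adding a worker whose predecessor is already in the set. Each step removes at most $T$ of the tokens avoiding the set, namely those starting at the new worker. The tokens left at the end are independent by robustness, which proves (5).

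Divide the $sT$ coordinates of $\kappa$ into groups of size $T$ indexed by $S$, and require group $n$ to vanish on $\mathcal R_n$. Fix $n\in S$ and $S''\subseteq S\setminus\{n\}$. The functionals allowed for the groups in $S''$, restricted to $\mathcal R_n$, span a space of dimension
$$
(s-1)T-\dim\bigcap_{n'\in S''\cup\{n\}}\mathcal R_{n'}\ \ge\ |S''|\,T .
$$
By Lemma 1 we can choose the coordinates so that $\kappa$ is injective on every $\mathcal R_n$, $n\in S$. For this choice $\bigcap_{n\in S}\kappa(\mathcal R_n)=0$, since every coordinate vanishes on one of these spaces.

These two properties say together that the equations $\kappa(c_n)=\kappa(c_{n'})$, with $c_n\in\mathcal R_n$ and $n,n'\in S$, have only the zero solution. This is a rank condition on $\kappa$. So one choice of $\kappa$ satisfies it for all $S$, together with (c1).

For that choice, the $T$-dimensional spaces $\kappa(\mathcal R_n)^\perp$, $n\in S$, span $\mathbb E^{sT}$, so their sum is direct. Suppose $(z,0)=\sum_{n\in S}(z_n,y_n)$ with $(z_n,y_n)\in B_n$. Then $y_n\in\kappa(\mathcal R_n)^\perp$, so every $y_n$ is zero. Each $z_n$ is then annihilated by the spanning set $\theta(\Theta_n)$, so $z=0$. This proves (c2). $\square$

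When $s=0$ the initial cutting is unnecessary, and $\dim B_n$ is the number of tokens starting at $n$. This gives the achievability in Remark 2.

### D. Completion of the Proof

Lemmas 3 and 4 give the cost $(N_r-1)\tau+K_c$ when $s\ge1$. Lemmas 2 and 4 give case (a). They also give the general bound for $s=0$, because $\tau\le K_c$.

In case (b), $Y_\beta=0$ for every arc of length at most $N_r/2$, so a basis weighting uses only longer arcs. A set of $N_r$ workers has at most one run longer than $N_r/2$. Hence the weighting of Lemma 2 is already robust.

For case (c), Appendix B gives a robust basis weighting of load $\tau$. $\square$

## V. Conclusion

With answers of equal length, one linear program determines the cost of every demand under the cyclic assignment to within $K_c$, and exactly in cases (a)–(c). Theorem 5 rules out a general test for the exact value. We have not tried to minimize the message length $L$, and we have not treated answer lengths tailored to a single demand when stragglers are present.

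## Appendix A: Proof of Theorem 3

Take a scheme with error probability at most $\varepsilon$, and let $\Phi=\mathbf{FW}$. Fano's inequality gives $H(\Phi\mid X_{\mathcal A_n})\le\delta L$, where $\delta=\varepsilon K_c+h_2(\varepsilon)$ and $h_2$ is the binary entropy function. Define nonnegative weights by
$$
Lx_{[i:i]}=T-H(X_i\mid\Phi),\qquad Lx_{[i:j]}=I(X_i;X_j\mid X_{[i+1:j-1]},\Phi)\quad(i<j).
$$
By the chain rule, for $b\ge i$,
$$
L\sum_{j=i}^bx_{[i:j]}=T-H(X_i\mid X_{[i+1:b]},\Phi).\tag{6}
$$
So (1) holds with $t=T/L$.

Fix $Z\ne0$ and $\mathcal A_n=[n:e]$. Let $\Phi'$ be $\Phi$ modulo $Z^L$, and suppose $Z\subseteq U_\beta$. Given the messages held in $\beta$, the variable $\Phi$ is uniform on a coset of $U_\beta^L$. Hence $\Phi$ and $X_\beta$ are independent given $\Phi'$.

For $i\in[n:e]$, let $\sigma_i$ be the total weight of the arcs $[i:j]$ with $j\le e$ and $Z\not\subseteq U_{[i:j]}$. We claim that
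$$
L\sigma_i\ge H(X_i\mid X_{[i+1:e]},\Phi')-H(X_i\mid X_{[i+1:e]},\Phi).\tag{7}
$$
If $Z\not\subseteq U_{[i:i]}$, every $j$ is counted, and (7) follows from (6) and $H(X_i)\le T$. Otherwise let $b\le e$ be the largest index with $Z\subseteq U_{[i:b]}$. By (6),
$$
L\sigma_i=H(X_i\mid X_{[i+1:b]},\Phi)-H(X_i\mid X_{[i+1:e]},\Phi).
$$
By the conditional independence above, $\Phi$ can be replaced by $\Phi'$ in the first term. Conditioning that term on more answers gives (7).

Summing (7) over $i$ gives
$$
L\sum_i\sigma_i\ \ge\ I(X_{\mathcal A_n};\Phi\mid\Phi')\ \ge\ L\dim Z-\delta L .
$$
So $x/(1-\delta)$ satisfies (2), and $T/L\ge(1-\delta)\tau(\mathbf F)$. Let $\varepsilon\to0$. The same proof works with $T_i$ in place of $T$. $\square$

## Appendix B: Generic Demands

Let $t$ be the right side of (4), and put $h=N_r-m$.

*Lower bound.* For $j\in[h]$, let $\gamma$ consist of the last $h+1-j$ workers of $\mathcal A_n$, and take $Z=U_\gamma$. This space has dimension $\min\{aj,K_c\}$. Every arc counted in (2) starts at one of the first $m+j-1$ workers of $\mathcal A_n$. Together with $\tau\ge K_c/N_r$, this gives $\tau\ge t$.

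*Upper bound.* Let $\xi(\ell)=(K_c-(N_r-\ell)t)^+$. This function is convex and vanishes for $\ell\le0$, so it is superadditive on nonnegative arguments. The definition of $t$ gives
$$
\xi(\ell)\le\bigl(K_c-a(h+1-\ell)^+\bigr)^+\qquad(1\le\ell\le N_r).\tag{8}
$$
Give every arc of length $\ell$ the weight $\xi(\ell)-2\xi(\ell-1)+\xi(\ell-2)$. The weight inside an interval of length $\ell$ is then $\xi(\ell)$, and $\xi(N_r)=K_c$. The weight starting at a worker is $\xi(N_r)-\xi(N_r-1)\le t$.

It remains to prove independence. Let $C_\beta$ be the set of datasets missed by $\beta$. Consider a nonempty family $\mathcal P$ of arcs of positive weight inside $\mathcal A$ (inside some $\mathcal A_n$ if $s=0$), covering $\ell$ workers in total.

Superadditivity gives $0<x(\mathcal P)\le\xi(\ell)$. Any $j\ge1$ blocks have at least $\min\{N,s+m+j-1\}$ holders, so at most $(h+1-\ell)^+$ blocks are missed by all these workers. By (8),
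$$
x(\mathcal P)\le K_c-\Bigl|\bigcap_{\beta\in\mathcal P}C_\beta\Bigr|.\tag{9}
$$
In particular $|C_\beta|<K_c$ for arcs of positive weight.

For column sets of size at most $K_c$, the generic intersection formula [12, Theorem 1.15] states, after taking annihilators, that
$$
\dim\sum_{\beta\in\mathcal S}Y_\beta=\min_{\mathcal S=\mathcal P_1\sqcup\cdots\sqcup\mathcal P_r}\ \sum_{i=1}^r\Bigl(K_c-\Bigl|\bigcap_{\beta\in\mathcal P_i}C_\beta\Bigr|\Bigr).
$$
Summing (9) over a minimizing partition proves independence. So $x$ is a basis weighting of load $t$, and it is robust when $s\ge1$. Every basis weighting satisfies (3), so $\tau=t$. $\square$

## Appendix C: Proof of Theorem 4

Put $\ell=2^{K_c}$. Each worker holds two adjacent datasets.

*Lower bound.* For $k\in[\ell-1]$, let $\mathbf f_k$ be the unit vector with index $1+\nu_2(k)$, where $\nu_2$ is the 2-adic valuation. The other columns are arbitrary. By Corollary 1, some zero-error linear scheme is optimal.

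Suppose a nonzero input $w$ supported on $[\ell-1]$ produces only zero answers. Choose one whose support spans a shortest interval. That interval has a unique index $k$ of largest valuation, so $\mathbf Fw=0$ forces $w_k=0$. No worker holds datasets of the interval on both sides of $k$. Hence the part of $w$ to the left of $k$ also produces only zero answers, contradicting minimality.

So the $\ell$ workers holding these datasets encode them injectively, and $\ell T\ge(\ell-1)L$. The matrix of Example 1 has this form.

*Upper bound.* We claim that any $2^r$ consecutive columns of rank at most $r$ contain an interval $J$ with a relation $\sum_{k\in J}c_k\mathbf f_k=0$ in which all $c_k\in\mathbb E$ are nonzero. If each column lies in the span of the others, a generic relation among them works. Otherwise delete a column outside the span of the others. One side has at least $2^{r-1}$ columns and rank at most $r-1$, and induction applies.

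Consider a window of $\ell$ consecutive datasets carrying scalars $w_k$, and choose such a $J$ in it. Use the $\ell-1$ workers holding successive pairs of the window. Those inside $J$ send $w_k/c_k-w_{k+1}/c_{k+1}$. These differences determine $\sum_{k\in J}\mathbf f_kw_k$. Each remaining worker sends its scalar farther from $J$. This delivers the window's sum $\sum_k\mathbf f_kw_k$.

Finally take $L=\ell$, and give the $N$ cyclic windows vectors $\gamma_1,\ldots,\gamma_N\in\mathbb E^\ell$, any $\ell$ of which are independent. Expand $W_k=\sum_jw_{k,j}\gamma_j$ over the windows containing $k$, and apply the procedure to each window. Then $\mathbf{FW}=\sum_j\bigl(\sum_k\mathbf f_kw_{k,j}\bigr)\otimes\gamma_j$ is recovered, and each worker sends $\ell-1$ symbols. $\square$

## Appendix D: Proof of Theorem 5

A matroid is *almost entropic* if its rank function lies in the closure of the set of entropy functions, which is a convex cone. It is *almost multilinear* if its rank function is a limit of functions $J\mapsto\frac1L\dim\sum_{e\in J}G_e$, for families of subspaces $G_e$. The fields may be taken finite, since finitely many prescribed ranks can always be preserved by specializing to some finite field.

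We use the reduction of Kühne and Yashfe [15, Section 9], extended to almost entropic matroids by Yashfe [16, Section 7]. There is a finitely presented group with undecidable word problem, and an algorithm that turns a word into a finite list of loopless matroids, such that:

- if the word is nontrivial, some listed matroid is almost multilinear;
- if the word is trivial, no listed matroid is almost entropic.

Theorem 5 therefore follows from the next lemma.

**Lemma 5.** *From a nonempty loopless matroid $M$ one can compute an instance as in Theorem 5 such that*
$$
M\text{ almost multilinear}\ \Longrightarrow\ \inf_qR^\star(\mathbf F)=(N-2)a\ \Longrightarrow\ M\text{ almost entropic}.
$$

### A. Construction

Add a coloop to $M$. This preserves almost multilinearity and makes all subsets of the old ground set nonspanning. Let the new matroid have ground set $\mathcal E$, rank $r\ge2$ and a basis $I_0$.

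Introduce a set $P$ of labels $z_{\Pi,b}$, one for each hyperplane $\Pi$ and each $b\in I_0$. Put $a=|P|+r-1$, and introduce further label sets $P_0$ and $P_1$ of sizes $a-r$ and $r-1$. The elements of $\mathcal E$ are also labels. Let $P_\Pi$ be the list obtained from $P$ by replacing each $z_{\Pi,b}$ with the formal sum $z_{\Pi,b}+b$.

Each dataset will carry a formal sum of labels, so a block is a list of $a$ such sums. Place the following groups of *main blocks* around the circle, in this order.

- **Group 0:** the blocks $I\cup P_0$ for all bases $I$, beginning and ending with two copies of $I_0\cup P_0$.
- **Group 1:** the single block $P\cup P_1$.
- **Group $\Pi$, for each hyperplane:** the blocks $I\cup P_\Pi$ for all bases $I$ of $\Pi$, beginning and ending with two copies of one block.

For each main block $\Gamma$, take a list $Q$ of $a$ fresh labels and insert the *auxiliary blocks* $Q$ and $Q+\Gamma$ directly after $\Gamma$. For the last block of group 0, insert them directly before it instead. Thus $I_0\cup P_0$ is adjacent to $P\cup P_1$. Number the workers so that block $n$ is held by $n-1$, $n$ and $n+1$.

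Every label is carried on its own by some dataset. Choose one such dataset per label, and extend linearly to define a message combination $W(\lambda)$ for each formal combination $\lambda$. For every other dataset $k$, carrying $\lambda_k$, demand $W_k-W(\lambda_k)$.

The resulting $\mathbf F$ has entries $0,\pm1$ and full row rank over every field. Its rows span all linear relations among the $\lambda_k$. The relations among $\Gamma$, $Q$ and $Q+\Gamma$ show that each block has $a$ independent columns.

Any two holders of a block may straggle, so the following holds up to vanishing error:

$(*)$ The answer of any one holder of a block, together with all other blocks, determines that block.

In particular $R^\star(\mathbf F)\ge(N-2)a$.

### B. From Schemes to Entropy Functions

Take schemes with $T/L\to a$ and vanishing error, over possibly varying fields. Write $X$ for all the answers. Here "determines" means that the conditional entropy is $o(L)$. Along a subsequence, define on sets of carried sums
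$$p(J)=\lim\tfrac1LH(W(J)\mid X).$$
Conditional entropies are averages of entropy functions, so $p$ is almost entropic. Each single sum has $p\le1$.

*Adjacent blocks have $p=2a$.* Let $X'$ be the answers of the workers not holding block 2, so $H(\mathbf{FW}\mid X')\ge aL$. For $n\in\{1,2,3\}$, the pair $(X',X_n)$ determines $\mathbf{FW}$. Since $T=aL+o(L)$, it follows that $(X',\mathbf{FW})$ determines $X_n$. Hence $(X',X_3)$ determines $X$, and $H(\mathbf W\mid X)\ge2aL-o(L)$.

By $(*)$ and independence of the messages, $X_n$ and two of its three blocks determine the third. So $X$ and any two adjacent blocks determine all of $\mathbf W$. This proves the claim.

*Repeated blocks.* Suppose blocks $i$ and $j$ carry the same list $\Gamma$. Suppose a label $e$ is carried by datasets $k$ and $k'$, one on each of the two open arcs between these blocks. Let workers $i$ and $j$ straggle.

Given blocks $i$ and $j$, the messages and answers on one open arc are independent of those on the other. The master still recovers $W_k-W_{k'}$. So $W_k$ is determined by blocks $i$, $j$ and the answers on its own arc. Hence $p(e\mid\Gamma)=0$.

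*Recovering the matroid.* Applying this to the ends of each group gives
$$p(\mathcal E\mid I_0\cup P_0)=0,\qquad p(\Pi\cup P_\Pi)=a.$$
Since $I_0\cup P_0$ is adjacent to $P\cup P_1$, we have
$$p(P_\Pi\mid\Pi)\ge p(P\mid I_0\cup P_0)=|P|.$$
Therefore $p(\Pi)\le r-1$. Every independent set $I$ lies in a block, so $p(I)=|I|$.

Let $I$ be independent and nonspanning, with closure $J$, and extend $I$ to a basis $I'$. For $b\in I'\setminus I$, the set $J$ lies in the hyperplane spanned by $I'\setminus\{b\}$. So $p(J\mid I'\setminus\{b\})=0$.

Because $p$ is additive on $I'$, submodularity shows that the subsets $I''\subseteq I'$ with $p(J\mid I'')=0$ are closed under intersection. Hence $p(J\mid I)=0$. Thus $p$ equals the rank function on all nonspanning sets, and $M$ is almost entropic.

### C. From Subspaces to Schemes

Let $M$ be almost multilinear. By taking direct sums, assume $L\to\infty$. After changing $o(L)$ dimensions, represent the elements of $\mathcal E$ by $L\times rL$ matrices whose joint ranks are correct up to $o(L)$.

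Pad these matrices with zeros to $2aL$ columns. Give each of the $2a-r$ labels in $P\cup P_0\cup P_1$ its own $L$ new coordinates. Give the fresh labels independent uniform $L\times2aL$ matrices. Extend linearly to matrices $G(\lambda)$. Every input $(G(\lambda_k)y)_k$ is then annihilated by $\mathbf F$.

With probability tending to 1, any two blocks of which at least one is auxiliary have joint rank $2aL-o(L)$. So do $I_0\cup P_0$ and $P\cup P_1$, and hence all adjacent pairs. Fix such a choice.

For distinct blocks $i$ and $j$, let $\Lambda_{ij}$ be the intersection of the formal spans of the two closed arcs between them. We claim:

$(**)$ Up to $o(L)$ dimensions, the rows of $G(\Lambda_{ij})$ lie in the joint row space of blocks $i$ and $j$.

This is clear if either block is auxiliary. Otherwise each triple $\Gamma,Q,Q+\Gamma$ lies on one closed arc, so $\Lambda_{ij}$ involves no fresh label. There are two cases.

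- If $i$ and $j$ are in the same group, all main blocks on one of the arcs belong to that group. They have the same row space up to $o(L)$ dimensions.
- If they are in different groups, together they span $\mathcal E\cup P$. For example, groups $\Pi\ne\Pi'$ supply both $z_{\Pi,b}+b$ and $z_{\Pi,b}$. Labels of $P_0$ or $P_1$ occur on both arcs only when one of the two blocks lies in group 0 or group 1 respectively, and that block then contains them.

Let worker $n$ send its three blocks modulo the image of $y\mapsto(G(\lambda_k)y)_k$ on those blocks. This takes $aL+o(L)$ symbols.

Suppose workers $i$ and $j$ straggle, and consider the space of inputs $w$ for which all received answers vanish. Such an input agrees with some $Gy_n$ on the blocks of each active worker $n$. Adjacent blocks determine $y_n$ up to $o(L)$ dimensions. So on a subspace of codimension $o(L)$, we have $w=Gy$ on one closed arc and $w=Gy'$ on the other, with $G(y-y')$ vanishing on blocks $i$ and $j$. If $i$ and $j$ are adjacent, we may take $y=y'$.

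Each demanded relation then has value $G(\lambda)(y-y')$ for some $\lambda\in\Lambda_{ij}$. By $(**)$, the image under $\mathbf F$ of this space of inputs has dimension $o(L)$.

Hence $o(L)$ further linear functionals of $\mathbf W$ suffice for decoding under all $\binom N2$ straggler pairs. Each functional is a sum of one scalar per dataset. Over several independent instances, Theorem 2 with $K_c=1$ delivers it with at most one symbol per worker per instance. The total cost tends to $(N-2)a$. $\square$

## References

[1] W. Huang, K. Wan, H. Sun, M. Ji, R. C. Qiu and G. Caire, "Fundamental limits of distributed linearly separable computation under cyclic assignment," arXiv:2305.05143.

[2] K. Wan, H. Sun, M. Ji and G. Caire, "Distributed linearly separable computation," arXiv:2007.00345.

[3] K. Wan, H. Sun, M. Ji and G. Caire, "On the tradeoff between computation and communication costs for distributed linearly separable computation," arXiv:2010.01633.

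[4] R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," ICML, 2017.

[5] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," ICML, 2018.

[6] A. Mathew and M. N. Krishnan, "Deterministic distributed linearly separable computation via nested cyclic codes," arXiv:2610.18184.

[7] M. Xu and G. Ge, "Linear network codes for vector-linear network function computation over three-layer networks," arXiv:2608.01566.

[8] X. Guang, X. Sun and R. Zhang, "Distributed source coding for computing vector-linear functions," arXiv:2508.02996.

[9] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.

[10] M. Grötschel, L. Lovász and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, vol. 1, 1981.

[11] A. Gupta, K. Talwar and U. Wieder, "Changing bases: Multistage optimization for matroids and matchings," arXiv:1404.3768.

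[12] J. Brakensiek, S. Gopi and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," arXiv:2206.05256.

[13] Z. Guo, C. Xing, C. Yuan and Z. Zhang, "Random Gabidulin codes achieve list decoding capacity in the rank metric," arXiv:2404.13230.

[14] R. Koetter and A. Vardy, "The structure of tail-biting trellises: Minimality and basic principles," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[15] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[16] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302.
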